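# Spurious Boundary Clusters and the Critical Penalty in Bregman Spatial Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial clustering with a Bregman loss and a spanning-tree prior is known to recover the number of regions when each extra cluster carries a log-penalty of order $n^{1-o(1)}$. We ask how small the penalty can be, and what the posterior does when it is too small. For $n$ observations on a $K\times K$ mesh and a generic smooth boundary, the critical penalty has exact order $n/K$, which is $n^{1/2+o(1)}$ on the standard mesh. The obstruction is a spurious cluster, one block wide, that runs along the true boundary. We bound the critical constant in every Bregman geometry. For two regions under squared loss we determine it exactly, and find that the spurious representative lies well away from the midpoint of its neighbors. When two separate regions share a mean, the same effect can make the posterior inconsistent under every prior on the number of clusters. These results hold slightly beyond the variance-matched learning rate. At large learning rates the critical penalty has order $K^2$ instead, and trace-based calibration can fall in either regime.

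*Keywords:* generalized Bayes, learning rate, number of clusters, uniform spanning tree, wetting.

## 1 Introduction

Spanning-tree priors allow the number and shapes of contiguous spatial clusters to be learned together (Teixeira et al., 2019; Luo et al., 2021). Huang and Sang (2025) placed such a prior on a $K\times K$ mesh and proved partition consistency for Gaussian regression. Related theory covers local feature selection and adaptive quotient graphs (Huang et al., 2026a,b). Bhattacharyya and Sang (2026) replaced the likelihood by a Bregman loss with a calibrated learning rate, so that the responses may be compositions, counts or matrices.

The guarantees rest on a strong prior penalty $\Lambda_n$ per cluster. Bhattacharyya and Sang take $\Lambda_n\asymp n\log^{-\alpha_p}n$. For a fixed truth, Huang and Sang require
$$nK^{-1}\log^{\alpha}n+K^2\log n\ll\Lambda_n\ll n$$
for some $\alpha>0$. On the standard mesh, $K^2\asymp n/\log^{1+\alpha_b}n$, both conditions force $\Lambda_n=n^{1-o(1)}$. We know of no necessary condition for these mesh-based models, and no description of the clusters that the penalty has to suppress.

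We show that there are two kinds. The first is a layer of blocks straddling a true boundary, whose averages lie between the neighboring means. It improves the fit by order $n/K$, even without noise. The second is a labyrinth fitted to the noise, which improves the fit by order $K^2$. We prove that the spanning-tree prior suppresses labyrinths on its own, up to a learning rate strictly above the variance-matched value. The critical penalty is then set by boundary layers and can be computed.

Mixed boundary pixels are familiar in imaging as the partial volume effect (Van Leemput et al., 2003), and a third phase at an interface is known in physics as wetting (Selke and Pesch, 1982). Misspecification also creates extra components in mixture models (Cai et al., 2021). Here the extra cluster has vanishing area, and the requirement that it be connected determines both the threshold and its representative.

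Section 2 recalls the model and defines the gain of a layer. Section 3 gives the threshold results, Section 4 treats the learning rate, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Methodology

**Data structure and general setup.** We observe $(s_i,X_i)$, $i\le n$, with $s_i\in\mathcal D=[0,1]^2$ and represented responses $X_i\in\operatorname{dom}\Phi\subseteq\mathbb R^r$. The generator $\Phi$ is closed and strictly convex. It is $C^2$ with positive-definite Hessian on an open convex set $\mathcal U$. Write
$$D(x,w)=\Phi(x)-\Phi(w)-\langle\nabla\Phi(w),x-w\rangle .$$

### 2.1 Generalized posterior

Divide $\mathcal D$ into $K^2$ square blocks, adjacent when they share a side, and put $m=n/K^2$. For a block set $A$, let $N(A)$ and $\bar X_A$ be the number and the centroid of its observations.

Let $\Pi(\pi\mid k)$ be the law of the partition $\pi=\{A_1,\dots,A_k\}$ obtained by deleting $k-1$ uniformly chosen edges from a uniform spanning tree of the mesh. The posterior of Bhattacharyya and Sang (2026) is
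$$\Pi_n(\pi)\propto\frac{e^{-k\Lambda_n}}{k!}\,\Pi(\pi\mid k)\prod_{j=1}^k\int_{\mathcal U}\exp\Big\{-\tau_n\sum_{s_i\in A_j}D(X_i,w)\Big\}\Pi_0(dw),\qquad k\le k_{\max}.$$
Here $\Pi_0$ is a fixed proper member of their geometry-matched prior family, and $\Lambda_n$ is their $\log\lambda_n^{-1}$. The learning rate may depend on the data, provided $\tau_n\to\tau\in(0,\infty)$ in probability.

### 2.2 Boundary layers

Let $s$ lie on a boundary arc between regions with means $\mu_\ell$ and $\mu_h$. Let $\nu$ be the unit normal pointing into region $h$, and put $b=|\nu_1|+|\nu_2|$. Consider a unit square centered at signed distance $t$ from a line with normal $\nu$. The line cuts it exactly when $|t|<b/2$. The fraction on the positive side is
$$F_\nu(t)=P(\nu_1U_1+\nu_2U_2\le t),$$
where $U_1,U_2$ are independent and uniform on $[-1/2,1/2]$.

A block with fraction $f$ has mean $u_f=(1-f)\mu_\ell+f\mu_h$. Moving it to a cluster with representative $w$ reduces its loss by
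$$g_w(f)=\min\{D(u_f,\mu_\ell),D(u_f,\mu_h)\}-D(u_f,w).$$
This is a minimum of two affine functions of $f$, and $g_w(0),g_w(1)\le0$. Define
$$\gamma(w,s)=\int_{-b/2}^{b/2}\max\big[g_w(0),\,g_w\{F_\nu(t)\},\,g_w(1)\big]\,dt. \tag{1}$$
The maximum reflects connectivity. A cluster following the boundary must take a block from every transverse mesh diagonal, either the cut block or a block on one side of it.

With design density $p$ and boundary set $\mathcal B$, put
$$\Gamma_-=\sup_{w\in\mathcal U}\sup_I\int_I\gamma(w,s)p(s)\,ds,\qquad \Gamma_+=\sup_{w\in\mathcal U}\int_{\mathcal B}\gamma(w,s)_+\,p(s)\,ds,$$
where $I$ ranges over subarcs of the boundary arcs and $ds$ is arc length.

## 3 Critical Penalty Theory

**Theoretical framework and assumptions.** The true regions $D_1,\dots,D_{k_0}$, $k_0\ge2$, are fixed and have positive area. Limits of posterior probabilities are taken in probability. "With high probability" means with probability tending to one.

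**Assumption 1 (Spatial design and partition prior).**

1. The locations are i.i.d. with a continuous positive density $p$ on $\mathcal D$.
2. The set $\mathcal B$ is a finite union of simple $C^2$ arcs or closed curves, each separating two regions. They meet one another and $\partial\mathcal D$ only at endpoints. The tangent has irrational slope almost everywhere.
3. For some $c>0$, any two points $s,s'$ of a region are joined within it by a path whose distance from $\mathcal B$ is at least $\min\{\operatorname{dist}(s,\mathcal B),\operatorname{dist}(s',\mathcal B),c\}$.
4. We have $K\to\infty$, $m/\log n\to\infty$ and $0\le\Lambda_n=o(n)$. The bound $k_{\max}\ge k_0+2$ is fixed.

The slope condition holds for every curve with nonvanishing curvature. It excludes boundaries along mesh lines, which cut no blocks.

**Assumption 2 (Response regularity and separation).**

1. Given the locations, the responses are independent. In $D_\ell$ they have a fixed law with mean $\mu_\ell\in\mathcal U$, covariance $\Omega_\ell\ne0$, and a moment generating function that is finite near zero.
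2. The means are distinct.
3. If $D_\ell$ and $D_h$ share an arc and $u\in[\mu_\ell,\mu_h]$, then $\min_jD(u,\mu_j)$ is attained at $\ell$ or $h$.

The last condition prevents a third true cluster from serving as a layer. It is automatic when $k_0=2$. The relevant noise level is
$$\sigma^2=\max_\ell\lambda_{\max}\big(H_\ell^{1/2}\Omega_\ell H_\ell^{1/2}\big),\qquad H_\ell=\nabla^2\Phi(\mu_\ell).$$

**Noise control.** Call a block *pure* if it lies in one region up to a null set, and *mixed* otherwise. If the pure blocks of a cluster $A$ with a common mean $\mu$ make up at least three quarters of $A$, call them its *core* $A^\circ$ and put $Q(A)=N(A^\circ)D(\bar X_{A^\circ},\mu)$. Otherwise put $A^\circ=\varnothing$ and $Q(A)=0$. Thus $Q(\pi)=\sum_jQ(A_j)$ measures the fit of $\pi$ to the noise.

**Proposition 1 (Prior-averaged noise control).** *Under Assumptions 1 and 2(1), there is $\kappa>1$, depending only on $k_{\max}$ and $\max p/\min p$, with the following property. If $\tau\sigma^2<\kappa$, then for some $C$, with high probability,*
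$$\max_{k\le k_{\max}}\sum_\pi\Pi(\pi\mid k)\,e^{\tau_nQ(\pi)}\le n^C .$$

For $\tau\sigma^2<1$, such a bound follows by taking expectations, as in the theory of tempered posteriors (Zhang, 2006). The calibrated learning rate always has $\tau\sigma^2\ge1$, and passing this value requires the geometry of the spanning tree.

**The number of clusters.**

**Theorem 1 (Critical penalty).** *Under Assumptions 1 and 2, $0<\Gamma_-\le\Gamma_+<\infty$. Suppose $\tau\sigma^2<\kappa$, and put $c_n=K\Lambda_n/(\tau n)$.*

1. *If $\liminf c_n>\Gamma_+$, then with posterior probability tending to one, $k=k_0$ and the clusters differ from the true regions by area $O(1/K)$.*
2. *If $\limsup c_n<\Gamma_-$, then $\Pi_n(k>k_0)\to1$.*

On the standard mesh, the critical penalty therefore has order $n^{1/2}\log^{(1+\alpha_b)/2}n$. Penalties of order $\log n$ overestimate the number of regions, even when the loss is the exact negative log-likelihood.

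Suppose two regions are separated by one straight segment. Then $\gamma(w,s)$ does not depend on $s$, so $\Gamma_-=\Gamma_+$ and the threshold is sharp in every Bregman geometry. Under squared loss it is sharp for curved boundaries too.

**Theorem 2 (Sharp threshold and the spurious representative).** *In the setting of Theorem 1, let $\Phi(x)=\|x\|^2/2$ on $\mathcal U=\mathbb R^r$, let $k_0=2$, and let $\mathcal B$ be a single $C^2$ curve. Put $\Delta=\|\mu_1-\mu_2\|$ and*
$$\varphi_s(x)=E\big[\min\{2xf,\,1-2(1-x)f\}\big]_+-x^2,\qquad f=F_\nu(bU_1),$$
*with the positive part inside the expectation. Then*
$$\Gamma_-=\Gamma_+=\Gamma:=\frac{\Delta^2}{2}\max_{0\le x\le1/2}\int_{\mathcal B}b\,\varphi_s(x)\,p(s)\,ds,$$
*and every maximizer $x$ lies in $[1/12,(3-\sqrt5)/4]$.*

*Conditionally on $k=3$, with posterior probability tending to one, some cluster has $O(K)$ blocks and passes within $o(1)$ of every point of $\mathcal B$. Its centroid is within $o(1)$ of $(1-x)\mu_1+x\mu_2$ or $x\mu_1+(1-x)\mu_2$ for a maximizer $x$.*

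The spurious cluster thus resembles a transition zone containing between 8% and 20% of the opposite region. The midpoint $x=1/2$ never yields a gain of order $n/K$.

**Regions with equal means.** One purpose of contiguity is to distinguish separate regions that have the same composition. Boundary layers can defeat this even when the number of regions is known.

**Theorem 3 (Inconsistency under every prior on $k$).** *Let $p\equiv1$. Let the truth consist of two discs of radius $\rho$ with mean $\mu_2$, lying side by side in the interior of $\mathcal D$ at distance $e>0$, and a background with mean $\mu_1\ne\mu_2$. Assume 1(4), 2(1) and $\tau\sigma^2<\kappa$.*

*There is $c=c(\Phi,\mu_1,\mu_2)>0$ such that, if $e<c\rho$, the following holds for some $\delta>0$ and every sequence of priors on $\{1,\dots,k_{\max}\}$. The posterior probability that $k=3$ and the clusters match the three regions up to area $\delta$ tends to zero. Under squared loss one may take $c=1/16$.*

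The true partition loses to one that joins the discs by a corridor and spends the spare cluster on a layer. Corridors play a similar role in the connected perimeter of Dayrens et al. (2022).

## 4 Learning-rate calibration

Some restriction on $\tau\sigma^2$ is necessary. The $L\times L$ grid has $\exp\{(\omega+o(1))L^2\}$ spanning trees, where $\omega=1.1662\ldots$ (Burton and Pemantle, 1993).

**Theorem 4 (Large learning rates).** *Suppose Assumptions 1 and 2 hold and $K^3/n\to\infty$. For every $\tau$ there is $C$ such that $\Lambda_n\ge CK^2$ implies $\Pi_n(k=k_0)\to1$. If $\tau\sigma^2>4\pi\omega=14.65\ldots$, there is $c>0$ such that $\Lambda_n\le cK^2$ implies $\Pi_n(k>k_0)\to1$.*

On the standard mesh, the calibrated rate of Bhattacharyya and Sang (2026, Theorem 4) converges to
$$\tau=r\Big/\sum_\ell P(s_1\in D_\ell)\operatorname{tr}(H_\ell\Omega_\ell).$$
For their simulated Gaussian, Dirichlet, Poisson and Wishart responses, $H_\ell\Omega_\ell$ is the same multiple of the identity in every region. Then $\tau\sigma^2=1<\kappa$, and under our assumptions the critical penalty is $n^{1/2+o(1)}$.

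By contrast, take Euclidean responses with $r=15$ and covariance $\operatorname{diag}(1,10^{-3},\dots,10^{-3})$. Then $\tau\sigma^2>14.7$, and the critical penalty is $n^{1-o(1)}$. Calibration matches the average eigenvalue, whereas overfitting is governed by the largest. Choosing $\tau\le1/\sigma^2$ always gives the smaller threshold.

## 5 Conclusion

At moderate learning rates, the size of the necessary penalty is set by the blocks that a boundary cuts. At large learning rates it is set by the noise. Two questions remain open. We have not determined the behavior for $\kappa\le\tau\sigma^2\le4\pi\omega$. We have also not identified the critical constant when $\Gamma_-<\Gamma_+$, where a spurious cluster may profit from crossing a region to join several arcs.

# Supplementary Material

Constants $c,C$ may change from line to line. Error terms are uniform over partitions. There are $O(K)$ mixed blocks, and $mK=n/K\gg K\log n$.

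## A Preliminaries

### A.1 Score representation

Let $p_B=K^2\int_Bp$, and let $u_B$ be the $p$-weighted average of the true mean over $B$. By Bernstein's inequality and a union bound, with high probability,
$$\max_B|N(B)/(mp_B)-1|\le a_n,\qquad\max_B\|\bar X_B-u_B\|\le a_n,\qquad a_n=C\sqrt{\log n/m}\to0. \tag{2}$$
We work on this event. All centroids then lie in a fixed compact convex neighborhood $\mathcal K\subset\mathcal U$ of the convex hull of the means. On $\mathcal K$, $D(u,w)\asymp\|u-w\|^2$.

Let the *label* $\ell(B)$ minimize $D(u_B,\mu_\ell)$ among the regions meeting $B$ in positive area. Define
$$G(A,w)=\sum_{B\in A}p_B\{D(u_B,\mu_{\ell(B)})-D(u_B,w)\},$$
$$\widehat G(A)=\max_{w\in\mathcal U}\sum_{B\in A}N(B)\{D(\bar X_B,\mu_{\ell(B)})-D(\bar X_B,w)\},$$
and put $\widehat G(\pi)=\sum_j\widehat G(A_j)$. The maximum is attained at $\bar X_A$.

Theorem 1 and Proposition 1 of Bhattacharyya and Sang (2026) show that a nonempty cluster with centroid in $\mathcal K$ has log integrated score $-\tau\min_w\sum_{s_i\in A}D(X_i,w)+O(\log n)$, uniformly. Their condition on distant $w$ holds because $D(u,\cdot)$ increases along rays from $u$. The remainder is monotone in $\tau$, so the bound also holds for $\tau_n$. Since $D(x,\mu)-D(x,w)$ is affine in $x$,
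$$\Pi_n(\pi)\propto\Pi(\pi\mid k)\exp\{-k\Lambda_n+\tau_n\widehat G(\pi)+O(\log n)\}. \tag{3}$$
Write $Z_k=\sum_\pi\Pi(\pi\mid k)e^{\tau_n\widehat G(\pi)}$.

Pure blocks contribute nonpositively to $G$, so $G(A,w)\le CK$. By Assumption 2(3), when $w$ is a true mean the mixed blocks also contribute nonpositively, except for $o(K)$ blocks near arc endpoints. Hence
$$G(A,w)\le CK\min_\ell\|w-\mu_\ell\|+o(K),\qquad w\in\mathcal K. \tag{4}$$

### A.2 Separating signal from noise

**Lemma A.1 (Upper bound on the empirical gain).** *There is $\epsilon_n\to0$ such that every nonempty block set $A$ has a point $w_A\in\mathcal K$ with $\|w_A-\bar X_A\|\le\epsilon_n$ and*
$$\widehat G(A)\le(1-\epsilon_n)\,m\,G(A,w_A)+Q(A)+\epsilon_nmK.$$

*Proof.* Put $w=\bar X_A$ and let $\mu$ be a nearest true mean. Set $w_A=\mu$ if $\|w-\mu\|\le\sqrt{a_n}$, and $w_A=w$ otherwise.

By (2), each summand of $\widehat G(A)$ is $m$ times the corresponding summand of $G(A,w_A)$, up to $o(m)$. The errors on mixed blocks total $o(mK)$. A pure block with mean other than $\mu$ contributes at most $-c$ to $G$, so its error is a relative $o(1)$.

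The remaining pure blocks form a set $S$, and contribute $N(S)\{D(\bar X_S,\mu)-D(\bar X_S,w)\}$. If $w_A=\mu$, drop the second term. Otherwise use
$$D(\bar X_S,w)\ge D(\mu,w)-Ca_n\|w-\mu\|\ge(1-C\sqrt{a_n})D(\mu,w).$$
The first term equals $Q(A)$ if $|S|\ge3|A|/4$. If not, it is at most $Cma_n^2|A\setminus S|$, which adds another $o(m)$ to each block already treated. Finally, mixed blocks contribute $O(K)$ to $G$, so multiplying their contribution by $1-o(1)$ costs $o(mK)$. $\square$

### A.3 Prior mass

**Lemma A.2 (Short boundaries).** *If a contiguous partition $\pi$ has $P$ mesh edges between different clusters, then $\Pi(\pi\mid k)\ge K^{-2P-2k}$.*

*Proof.* We delete edges successively, as in Procaccia and Tucker-Foltz (2022). Keep $k-1$ of the $P$ edges that link the clusters into a tree, and delete the others one at a time. Each deleted edge lies on a cycle of length at most $K^2$ in the current graph, so its effective resistance is at most $1-K^{-2}$. By Kirchhoff's formula, the uniform spanning tree avoids it with conditional probability at least $K^{-2}$. The $k-1$ kept edges are then cut with probability at least $K^{-2k}$. $\square$

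## B Proof of Proposition 1

### B.1 Approximating spanning-tree clusters

Let $T$ be a uniform spanning tree of $\{1,\dots,K\}^2$. A *piece* is a component of $T$ after deleting at most $k_{\max}$ edges. The next proof combines Wilson's algorithm with the Beurling estimate, a technique used by Schramm (2000) and Barlow and Masson (2011).

**Lemma B.1 (Low-complexity approximation).** *For $\epsilon\in(0,1/2)$ there is $C=C(\epsilon,k_{\max})$ with the following property. For all integers $K,q\ge2$ there is a deterministic family $\mathcal F_q$ of at most $K^Ce^{Cq}$ vertex sets such that, with probability at least $1-K^Ce^{-q}$, every piece $A$ satisfies $|A\triangle F|\le3\epsilon|A|$ for some $F\in\mathcal F_q$.*

*Proof.* Distances are in the maximum norm. For each integer $h\le K$, fix a product tiling of the grid by *$h$-cells* with side lengths in $[h,2h)$. A cell is *full* for $A$ if $A$ contains a fraction at least $1-\epsilon$ of it.

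*Step 1: local attachment.* Fix a vertex set $W$, and let $T_W$ be the subtree spanning it. Call an $h$-cell met by $T_W$ *$R$-leaky* if, for more than a fraction $\epsilon$ of its vertices $x$, the tree path from $x$ to $T_W$ leaves the ball $B(x,Rh)$.

Condition on $T_W$ and take two or more cells that it meets, at mutual distance greater than $2Rh$. We claim that their leak indicators are dominated by independent Bernoulli variables with parameter $\beta(R)=CR^{-1/2}/\epsilon$.

Add loops at the boundary so that every vertex has four moves. Generate the rest of $T$ by cycle popping with independent stacks. The output does not depend on the order of popping (Wilson, 1996). Hence, if the walk from $x$ read from the untouched stacks hits $T_W$ before leaving $B(x,Rh)$, the tree path from $x$ stays in that ball. This event depends only on the stacks in the ball.

The Beurling estimate (Kesten, 1987) concerns a connected subset of $\mathbb Z^2$ that has points within distance $d$ of $x$ and at distance at least $d'$ from $x$. A simple random walk from $x$ leaves $B(x,d')$ before hitting the set with probability at most $C(d/d')^{1/2}$. This applies to our walk, which is the image of a walk on $\mathbb Z^2$ under a 1-Lipschitz folding that fixes the grid. Take $d=2h$ and $d'=Rh$. Markov's inequality proves the claim.

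If a piece $A$ contains $W$, it contains $T_W$. A non-leaky cell is then full for $A$, unless it lies within $Rh$ of an endpoint of a deleted edge. At most $2k_{\max}$ of the separated cells can do so.

*Step 2: stretched sets.* Let $\operatorname{len}(W)$ be the least total $\ell^1$ length of a sequence visiting all points of $W$. Counting increments gives
$$\#\{W:|W|=j,\ \operatorname{len}(W)\le L\}\le K^2(CL/j)^{2j},\qquad L\ge j. \tag{5}$$
Call a $j$-point set $W$ *$h$-stretched* if $y:=\operatorname{len}(W)/(hj)\ge M$ and $W$ lies in a piece of size at most $8jh^2$.

Fix $R_0$ with $\beta(R_0)\le1/4$. If $T_W$ meets $N$ cells, a depth-first tour gives $\operatorname{len}(W)\le Ch(N+j)$. So for large $M$ and $y\ge M$, the tree $T_W$ meets at least $cyj$ cells at mutual distance greater than $2R_0h$. Except with probability $e^{-c'yj}$, half of them are not $R_0$-leaky. In that case every piece containing $W$ has size at least $c''yjh^2>8jh^2$.

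Put $\eta=\epsilon/(8e)$. Summing (5) over unit intervals of $y$ and taking $M$ large, we obtain, for all $h$ and $j$,
$$E\,\#\{h\text{-stretched sets of size }j\}\le K^2(\eta h^2)^j. \tag{6}$$
Next choose $R$ with $(CM)^2\beta(R)\le\eta$, where $C$ is the constant in (5). Then choose $\delta>0$ small.

*Step 3: most of a piece lies in full cells.* Put all connected sets of size at most $q/\delta^2$ into $\mathcal F_q$. There are at most $K^2e^{Cq}$ of them. For a larger size $a$, set $h_1=\lceil\sqrt{a/q}\rceil$ and $h_2=\lceil\delta h_1\rceil$. Then $a\le qh_1^2\le4a$ and $h_2\le2\delta h_1$.

Suppose a piece of size $a$ has more than $\epsilon a$ vertices in non-full $h_2$-cells. Choose $q$ of these successively, each farther than $(2R+4)h_2$ from the earlier ones and from the deleted edges. For small $\delta$, at most $\epsilon a/2$ vertices are ever excluded. This produces at least $(\epsilon a/2)^q/q!\ge(\epsilon h_1^2/8)^q$ sets $W$.

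Each such $W$ is either $h_1$-stretched, or has $\operatorname{len}(W)<Mh_1q$ and all of its $q$ separated $h_2$-cells $R$-leaky. By Step 1, (5) and (6), the expected number of sets of either kind is at most $2K^2(\eta h_1^2)^q$. By Markov's inequality, such a piece exists with probability at most $2K^2e^{-q}$.

*Step 4: the full cells have a short description.* Outside that event, let $F$ be the union of the $j$ full $h_2$-cells of a piece $A$ of size $a$. Then $|A\triangle F|\le3\epsilon a$ and $a\le8jh_2^2$. For small $\delta$, also $q\le j\le2q/\delta^2$.

Choosing one vertex of $A$ in each full cell gives at least $(h_2^2/2)^j$ sets. By (6), that many $h_2$-stretched sets of size $j$ exist with probability at most $K^2e^{-q}$. Otherwise one choice has length below $Mh_2j$. The indices of the full cells then have length at most $(M+2)j$, and by (5) there are at most $K^2e^{Cq}$ such families. Add their unions to $\mathcal F_q$. A union bound over $a$ and $j$ finishes the proof. $\square$

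### B.2 Completion of the proof

Condition on locations satisfying the first bound in (2). For an observation in a pure block of $D_\ell$, put $\xi_i=H_\ell^{1/2}(X_i-\mu_\ell)/\sigma$. Put $\xi_i=0$ otherwise. These vectors have covariance at most the identity, so for $y\in(\mathbb R^r)^n$ with $\max_i\|y_i\|=O(a_n)$,
$$Ee^{\langle y,\xi\rangle}\le\exp\{(1+o(1))\|y\|^2/2\}. \tag{7}$$

Let $\theta_1,\dots,\theta_k$ range over the points of $n^{-1}\mathbb Z^r$ with norm at most $Ca_n$. There are at most $n^C$ choices. For each $(\pi,\theta)$, let $v_i=\theta_j$ when $s_i\in A_j^\circ$, let $v_i=0$ elsewhere, and put $t=\|v\|^2/2$. Rounding the core averages of $\xi$ shows that, on (2), every $\pi$ has a $\theta$ with
$$Q(\pi)\le(1+o(1))\sigma^2(t+1),\qquad\langle v,\xi\rangle\ge2t-1.$$
It therefore suffices to bound
$$\sum_\theta\sum_\pi\Pi(\pi\mid k)\,e^{\kappa t}\,\mathbf 1\{\langle v,\xi\rangle\ge2t-1\} \tag{8}$$
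by a power of $n$. Group the terms by $J=\lfloor t\rfloor\le n$. Those with $J\le C_1\log n$ contribute at most a power of $n$.

For larger $J$, apply Lemma B.1 with $\epsilon=\min p/(256k_{\max}\max p)$ and $q=\lfloor c_0J\rfloor$. Here $c_0=1/(20Ck_{\max})$, where $C\ge1$ is the constant of the lemma. Set $\kappa=1+c_0/2$.

*Partitions that cannot be approximated.* Partitions with a cluster not approximated by $\mathcal F_q$ have prior mass at most $K^Ce^{-q}$. By (7), the indicator in (8) has expectation at most $e^{1-(1-o(1))t}$. Since $\kappa<1+c_0$, their expected contribution is at most a power of $n$.

*Partitions that can be approximated.* Fix approximants $F_j$. Define $v'$ as the sum, over nonempty cores, of $\theta_j$ times the indicator of the pure blocks of $F_j$ that have the mean of $A_j^\circ$. This set differs from $A_j^\circ$ by at most $4\epsilon|A_j^\circ|$ blocks. The choice of $\epsilon$ gives $\|v-v'\|\le\|v\|/4$, and so $\|v'\|^2\le4J$.

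For each $J$ there are at most $n^Ce^{J/20}$ possible vectors $v'$. Taking $y=v'/4$ in (7) gives $P(\langle v',\xi\rangle>J)\le e^{-J/9}$. If $C_1$ is large, then with high probability $\langle v',\xi\rangle\le J$ for all $J$ and $v'$ at once.

On this event the indicator in (8) forces $\langle v-v',\xi\rangle\ge t-1$. Since $\|v-v'\|^2\le t/8$, taking $y=8(v-v')$ in (7) bounds the probability of this by $e^{8-(4-o(1))t}$. As $\kappa<2$, these terms also have expected sum at most a power of $n$. Markov's inequality completes the proof. $\square$

## C Lattice geometry of boundary layers

For a block near the interior of an arc, let $s_B$ be the point of the arc nearest its center. Let $t_B$ be $K$ times the signed distance from the arc to the center. Uniformly on compact subarcs, for bounded $t_B$, the block contributes $p(s_B)\,g_w\{F_\nu(t_B)\}+o(1)$ to $G(\cdot,w)$.

**Lemma C.1 (Equidistribution).** *The measures $K^{-1}\sum_B\delta_{(s_B,t_B)}$ converge vaguely to $ds\,dt$.*

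*Proof.* Comparing areas, the mass of $I\times[-L,L]$ lies between $(2L-2)|I|-o(1)$ and $(2L+2)|I|+o(1)$. Every subsequential limit therefore has the form $ds\,m_s(dt)$, with $m_s[-L,L]=2L+O(1)$.

A shift by one block in coordinate $i$ sends $(s,t)$ to $(s,t+\nu_i(s))+O(1/K)$. Hence $m_s$ is invariant under translation by $\nu_1(s)$ and $\nu_2(s)$ for almost every $s$. These generate a dense subgroup of $\mathbb R$ for almost every $s$. So $m_s$ is a multiple of Lebesgue measure, and the multiple is one. $\square$

Put $d_w=-\max\{g_w(0),g_w(1)\}\ge0$. Then (1) reads
$$\gamma(w,s)=\int_{\mathbb R}[g_w\{F_\nu(t)\}+d_w]_+\,dt-b\,d_w. \tag{9}$$

**Lemma C.2 (Upper bound for connected sets).** *Let $A_K$ be connected block sets, and let $w_K\to w$ in $\mathcal K$. Let $I_0$ be a subarc, possibly empty, that no $A_K$ meets. Then*
$$\limsup K^{-1}G(A_K,w_K)\le\int_{\mathcal B\setminus I_0}\gamma(w,s)_+\,p(s)\,ds.$$
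*If $\liminf K^{-1}G(A_K,w_K)>0$, then $|A_K|=O(K)$.*

*Proof.* If $w$ is a true mean, use (4). Otherwise each pure block contributes at most $-c$. We may assume $G(A_K,w_K)\ge0$, so $|A_K|=O(K)$. Replacing $w_K$ by $w$ then costs $o(K)$.

Choose finitely many disjoint compact subarcs, avoiding arc endpoints, on which $\nu_1\nu_2\ne0$. They can be chosen to cover $\mathcal B\setminus I_0$ up to length $\epsilon$. Mixed blocks elsewhere contribute at most $C\epsilon K+O(1)$.

Fix one subarc $I$. By symmetry assume $\nu_1,\nu_2>0$, so that $I$ is a strictly decreasing graph. Index blocks by $(x_1,x_2)$ and diagonals by $z=x_1-x_2$. The diagonals cross $I$ at rate $bK$ per unit length. The *window* of $I$ consists of the blocks on these diagonals within distance $\delta$ of the crossing point. For small $\delta$ the windows are disjoint. By monotonicity, each diagonal of a window has at most one mixed block.

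Let $f_z$ be the fraction of that block, with $f_z=0$ if there is none. A diagonal on which $A_K$ meets the window contributes at most
$$p\cdot\big([g_w(f_z)+d_w]_+-d_w\big)+\epsilon, \tag{10}$$
for small $\delta$ and large $K$, where $p$ is evaluated at the crossing point. Indeed, $A_K$ contains the mixed block or a pure block there, and any further pure blocks lower the sum.

Split the occupied diagonals into maximal runs of consecutive $z$. Runs in which $A_K$ has no mixed block contribute nonpositively. Consider any other run except the first and the last. Adjacent blocks differ by one in $z$. So a path in $A_K$ from a mixed block of this run to another run must first leave the window sideways, using at least $c\delta K$ blocks of the run. Since $|A_K|=O(K)$, the number of runs with a mixed block is bounded in $K$.

By Lemma C.1 and (9), the sum of (10) over a run is $K\int\gamma\,p\,ds$ over the corresponding subarc, up to $o(K)$ and $\epsilon$ per diagonal. The error is uniform over runs, because the limits are continuous in the endpoints and the summands are bounded. Sum over runs and windows, and let $\epsilon\to0$. $\square$

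The matching construction is a curved version of the digital line of thickness $b$ (Reveillès, 1991).

**Lemma C.3 (Construction of a layer).** *With high probability,*
$$\log Z_{k_0}\ge-o(mK),\qquad\log Z_{k_0+1}\ge\{\tau\Gamma_--o(1)\}mK.$$

*Proof.* First consider the labeling $\ell(B)$. By Assumption 1(3), the blocks of $D_\ell$ centered at least $10/K$ from $\mathcal B$ are joined through blocks centered at least $8/K$ from $\mathcal B$. Call the component of label $\ell$ containing them the main component.

On an arc between $D_\ell$ and $D_h$, let $f_0\in(0,1)$ solve $D(u_f,\mu_\ell)=D(u_f,\mu_h)$. The label changes at $t=F_\nu^{-1}(f_0)+o(1)$. Away from arc endpoints, steps in a suitable axis direction change $t$ by at least $1/\sqrt2-o(1)$. They lead from any block to its main component without changing the label.

Thus only $o(K)$ blocks lie outside the main components. Attach them one at a time to adjacent components. The result is a contiguous partition with $O(K)$ boundary edges. Using the true means as representatives shows that $\widehat G\ge-o(mK)$. Lemma A.2 gives the first bound.

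For the second, fix $w$ and a compact subarc $I$, avoiding arc endpoints, with $\int_I\gamma\,p\,ds>0$. Section D shows that such pairs exist. Exchanging the two regions if necessary, assume $g_w(0)=-d_w$. The function $g_w$ is concave with a single kink at $f_0$, and it exceeds $-d_w$ somewhere. Hence $\{g_w>-d_w\}=(0,f_w)$ for some $f_w>f_0$.

Put $t_w=F_\nu^{-1}(f_w)\in(-b/2,b/2]$, which is continuous in $s$. By (9),
$$\int_{t_w-b}^{t_w}g_w\{F_\nu(t)\}\,dt=\gamma(w,s).$$
Displace $I$ by $(t_w-b/2)\nu/K$. Let $A$ consist of the blocks meeting the open $K^{-2}$-neighborhood of the displaced curve. This neighborhood is open and connected, so $A$ is connected.

At scale $1/K$ the displaced curve is within $o(1)$ of a line with normal $\nu$. Therefore, apart from $O(1)$ blocks at its ends, $A$ is the band $t_w-b\le t_B\le t_w$ along $I$, up to $o(1)$ in the two limits. Lemma C.1 gives
$$G(A,w)=K\int_I\gamma\,p\,ds+o(K).$$
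The label changes strictly inside the band. So the axis steps above avoid $A$ when started outside it, except near the ends of $I$. The same attachment procedure yields a contiguous partition with $A$ as an extra cluster, up to $o(K)$ blocks. It has $O(K)$ boundary edges, and by (2) it has $\widehat G\ge mK\int_I\gamma\,p\,ds-o(mK)$. Apply Lemma A.2 and take the supremum over $w$ and $I$. $\square$

## D Proof of Theorem 1

The functions $g_w$ are uniformly bounded above, so $\Gamma_+<\infty$. For positivity, take $w=(1-x)\mu_\ell+x\mu_h$ with $x>0$ small. Then $d_w=D(\mu_\ell,w)=O(x^2)$. For $f\le f_0$,
$$g_w(f)+d_w=f\langle\nabla\Phi(w)-\nabla\Phi(\mu_\ell),\mu_h-\mu_\ell\rangle\ge cxf.$$
By (9), $\gamma\ge cx-Cx^2>0$ along the arc. Hence $\Gamma_->0$.

Fix a small $\epsilon>0$. Call $\pi$ *covering* if every true mean is within $\epsilon$ of some $w_{A_j}$. If $\pi$ is not covering, every pure block of some region contributes at most $-c_\epsilon$ to $\sum_jG(A_j,w_{A_j})$. By Lemma A.1 and Proposition 1, such partitions contribute at most $e^{-cn}$ to $Z_k$. They include all partitions with $k<k_0$.

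In a covering partition, $k_0$ distinct clusters have $G\le C\epsilon K$ by (4). By Lemma C.2 and compactness, each remaining cluster has $G\le(\Gamma_++o(1))K$. Apply Lemma A.1 and Proposition 1, and let $\epsilon\to0$. This gives
$$\log Z_k\le\{(k-k_0)\tau\Gamma_++o(1)\}mK,\qquad k\ge k_0.$$
Together with Lemma C.3, (3) and $\Lambda_n=o(n)$, this proves both assertions about $k$.

Given $k=k_0$, the same bounds show that the posterior concentrates on covering partitions with $\sum_jG(A_j,w_{A_j})\ge-K$. Each misassigned pure block contributes at most $-c$, and mixed blocks contribute $O(K)$. So $O(K)$ blocks are misassigned, and their area is $O(1/K)$. $\square$

## E Proof of Theorem 2

Projecting a point $w\notin[\mu_1,\mu_2]$ onto this segment strictly increases $g_w$ everywhere, and hence strictly increases $\gamma$. By symmetry it suffices to consider $w=(1-x)\mu_1+x\mu_2$ with $0\le x\le1/2$. Then $d_w=\Delta^2x^2/2$ and
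$$g_w(f)+d_w=\tfrac12\Delta^2\min\{2xf,\,1-2(1-x)f\},$$
so $\gamma=\Delta^2b\,\varphi_s(x)/2$.

Write $f=\psi(V)$ with $V$ uniform on $[0,1]$. Here $\psi$ is the distribution function of a convex combination of two independent uniforms on $[0,1]$. Its density is a symmetric trapezoid, which gives
$$\psi(1-v)=1-\psi(v),\qquad\psi'\le2,\qquad2v^2\le\psi(v)\le v\quad(0\le v\le1/2).$$
Thus $E[f;f<1/2]\ge1/12$, and $f$ has density at least $1/2$. Splitting the expectation at $f=1/2$,
$$\varphi_s(x)\ge x\Big\{\frac16-x+\frac{x}{8(1-x)}\Big\}. \tag{11}$$
The expression in braces decreases on $[0,1/2]$ and exceeds $0.005$ at $x_0=(3-\sqrt5)/4$. Hence $\varphi_s>0$ on $(0,x_0]$ for every $s$.

Next, $\varphi_s'(x)=2E[f;f<y]-2x$, where $y=1/\{2(1-x)\}\ge1/2$. By symmetry and $\psi(v)\le v$,
$$E[f;f<y]=\tfrac12-E[1-f;f\le1-y]\le\tfrac12-\int_0^{1-y}(1-v)\,dv=\tfrac12y^2.$$
Therefore
$$\varphi_s'(x)\le\frac{(1-2x)(4x^2-6x+1)}{4(1-x)^2}<0,\qquad x_0<x<1/2.$$
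Also $\varphi_s'(x)>0$ for $x<1/12$. So every maximizer of $\int b\,(\varphi_s)_+\,p\,ds$ lies in $[1/12,x_0]$, where $\varphi_s$ is positive along the whole curve. This proves $\Gamma_-=\Gamma_+=\Gamma$. At the midpoint, $\varphi_s(1/2)=E\min(f,1-f)-1/4\le0$.

Finally, condition on $k=3$. By Lemma C.3 and the bounds of Section D, the posterior concentrates on partitions having a cluster with $G(A,w_A)\ge(\Gamma-o(1))K$. Apply Lemma C.2 along subsequences. It shows that $|A|=O(K)$ and that every limit point of $w_A$ is a maximizer. Since $\gamma>0$ everywhere at a maximizer, $A$ cannot avoid any fixed subarc. $\square$

## F Proof of Theorem 3

Proposition 1, Lemma A.1 and (4) do not use distinctness of the means of nonadjacent regions. If three clusters match the regions up to area $\delta$, each centroid is within $C\delta+o(1)$ of a true mean. These partitions therefore contribute at most $\exp(C\delta mK)$ to $Z_3$.

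For a competitor, give both discs the same label, and give it also to one row of blocks along the shortest segment between them. This corridor contributes $-D(\mu_1,\mu_2)eK+O(1)$ to $G$. The background with the segment removed still satisfies Assumption 1(3), with the segment added to $\mathcal B$. So the construction of Lemma C.3 adds a layer along any subarc $I$ that avoids the segment. The resulting partition has three clusters, and
$$\log Z_3\ge\tau\Big\{\int_I\gamma(w,s)\,ds-D(\mu_1,\mu_2)e-o(1)\Big\}mK.$$
By Section D, the integral can be made at least $c'\rho$, where $c'$ depends only on $\Phi,\mu_1,\mu_2$. For small $e/\rho$, and then small $\delta$, the matching partitions have vanishing posterior probability given $k=3$. This conditional probability does not involve the prior on $k$.

Under squared loss, (11) gives $\varphi_s(1/10)>0.008$, and $\int b\,ds=8\rho$ around a circle. So any $e<0.064\rho$ suffices. $\square$

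## G Proof of Theorem 4

### G.1 Upper bounds

Put $\zeta_B=N(B)^{-1/2}\sum_{s_i\in B}\xi_i$. By Chebyshev's inequality, $\sum_B\|\zeta_B\|^2\le(r+1)K^2$ with high probability. For every block set $S$,
$$\Big\|\sum_{s_i\in S}\xi_i\Big\|^2\le N(S)\sum_{B\in S}\|\zeta_B\|^2. \tag{12}$$
Hence $Q(\pi)\le CK^2$ for all $\pi$. Since $mK=o(K^2)$ and $K^2=o(n)$, Lemma A.1 gives $\log Z_k\le CK^2$, and non-covering partitions still contribute at most $e^{-cn}$. With Lemma C.3, this proves the first assertion.

We next show that $\log Z_{k_0}\le o(K^2)$. A covering partition with $k_0$ clusters and more than $K^2/\sqrt m$ misassigned pure blocks has $\widehat G\le-c\sqrt m\,K^2+CK^2<0$. In any other such partition, each core consists of all but $o(K^2)$ of the pure blocks of its region. The sum of $\xi_i$ over a whole region is $O_P(\sqrt n)$. Applying (12) to the missing blocks gives $Q(\pi)=o(K^2)$, and the bound follows.

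### G.2 A labyrinth

Choose a region attaining $\sigma^2$, and a unit top eigenvector $v$ of $H_\ell^{1/2}\Omega_\ell H_\ell^{1/2}$. Given the locations, the variables $\eta_B=\langle v,\zeta_B\rangle$ in this region are independent with mean zero and variance one. By the central limit theorem, $E|\eta_B|\to\sqrt{2/\pi}$ uniformly.

Take an $L\times L$ square $S$ of blocks in the interior of the region, with $L\asymp K$ odd, so small that $p$ varies on it by a factor at most $1+\epsilon$. Split it into two sets as follows.

- The bottom row goes to $A_+$ and the top row to $A_-$.
- In the other rows, columns congruent to $1$ modulo $4$ go to $A_+$, and columns congruent to $3$ go to $A_-$.
- Each remaining block is adjacent to both sets, and is assigned according to the sign of $\eta_B$.

Both sets are connected. By (2), the Cauchy–Schwarz inequality and the law of large numbers,
$$\widehat G(A_+)+\widehat G(A_-)\ge\frac{(1-o(1))\sigma^2}{2N(S)}\Big(\sum_{B\in A_+}\sqrt{N(B)}\,\eta_B-\sum_{B\in A_-}\sqrt{N(B)}\,\eta_B\Big)^2\ge\frac{(1-2\epsilon)\sigma^2L^2}{4\pi}.$$

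Insert $A_+$ and $A_-$ into the $k_0$-cluster partition of Lemma C.3. The other clusters remain connected and contribute at least $-o(mK)$.

To bound the prior mass, apply the deletion argument of Lemma A.2 with $S$ treated as one cluster, at a cost of $K^{-CK}$. The remaining edges between clusters are bridges, so the tree restricted to $S$ is then a uniform spanning tree of $S$. It equals a prescribed tree compatible with $\{A_+,A_-\}$ with probability $\exp\{-(\omega+o(1))L^2\}$. Consequently,
$$\log Z_{k_0+2}\ge\Big\{\frac{(1-2\epsilon)\tau\sigma^2}{4\pi}-\omega\Big\}L^2-o(K^2).$$
If $\tau\sigma^2>4\pi\omega$ and $\epsilon$ is small, this is at least $3cK^2$ for some $c>0$. By (3) and Section G.1, $\Lambda_n\le cK^2$ then implies $\Pi_n(k\le k_0)\to0$. $\square$
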